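# Simulation-Based Calibration Checking in Regular Models: Subsample Likelihoods Are Asymptotically Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pass in simulation-based calibration checking (SBC) is hard to interpret, because errors made on different datasets can cancel. Existing completeness results use test quantities adapted to the algorithm under test, or range over all functions of the data. We show that in large samples one fixed family is enough: the log-likelihoods of random subsamples containing on average all, a half, a third, … of the observations. We consider regular models with i.i.d. observations and a fixed number $d$ of parameters. The algorithm is arbitrary, provided its draws are conditionally i.i.d. Its ranks for all these quantities become uniform if and only if its error vanishes, where error is the largest discrepancy in the posterior probability of a convex set, averaged over datasets. A number of posterior draws depending only on $d$ suffices. For any tolerance and all sufficiently large datasets, finitely many quantities and simulations suffice, with non-explicit bounds depending only on $d$ and the tolerance. In particular, a smooth error in a coded likelihood is detected with a bounded number of simulations. We also combine one SBC check with one moment of the data-averaged posterior to estimate a squared distance to the posterior at an explicit rate. The large-sample restriction is necessary: a program that omits the prior can pass exactly.

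## 1. Introduction

Simulation-based calibration checking (Cook et al., 2006; Talts et al., 2018) validates Bayesian computation on data simulated from the model. Each simulation draws

$$\tilde\theta\sim\pi_{\rm prior},\qquad y_1,\dots,y_n\overset{\rm iid}{\sim}p(\cdot\mid\tilde\theta),\qquad \theta_1,\dots,\theta_M\overset{\rm iid}{\sim}\phi,$$

where $\phi$ is the algorithm's approximation to the posterior $\pi_{\rm post}(\cdot\mid y)$. For a test quantity $f(\theta,y)$, the rank is the number of posterior draws with a smaller value of $f$ than $\tilde\theta$, with ties broken at random. If $\phi$ is correct, the rank is uniform on $\{0,\dots,M\}$.

### 1.1 Cancellation across datasets

A user needs the converse implication, and the converse generally fails. The rank histogram pools all simulated datasets, so an excess of low ranks on some can be offset by a shortage on others.

Modrák et al. (2025) showed that every incorrect $\phi$ is exposed by some data-dependent test quantity, namely the ratio of the posterior density to the density of $\phi$. This quantity changes with the algorithm and is unavailable for most samplers. For practical use they recommended the individual parameters and the joint likelihood, which performed well in their experiments. They also suggested likelihoods of subsets of the data as a guard against ignored observations.

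This leaves open how much the likelihood can certify. Can test quantities built from it, and fixed before seeing the algorithm, exclude cancellation altogether?

### 1.2 Proposed test quantities

For $k=1,2,\dots$, let $B_{1k},\dots,B_{nk}$ be independent $\mathrm{Bernoulli}(1/k)$ variables and put

$$f_k(\theta,y)=\sum_{i:\,B_{ik}=1}\log p(y_i\mid\theta).\tag{1}$$

The indicators are drawn afresh in each simulation, shared by $\tilde\theta,\theta_1,\dots,\theta_M$, and not shown to the algorithm. Thus $f_1$ is the joint log-likelihood and $f_2$ is the log-likelihood of a random half of the data. We write $N_k$ for the rank obtained with $f_k$.

The model is fitted once per simulation, to the full data. All the ranks then come from the matrix of pointwise log-likelihoods, which must be evaluated with the correct $p$. For the exact posterior, each $N_k$ is exactly uniform, in any model and at any sample size.

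### 1.3 What a pass certifies

Our main result is that the family (1) is complete for regular models in large samples. The approximation $\phi$ may be multimodal, discrete, random, far from the posterior, or designed to defeat the check. If its error on convex sets does not vanish, some $N_k$ fails to become uniform. The joint likelihood and the individual parameters do not have this property.

Section 2 reviews earlier work and Section 3 states the results. Section 4 gives three examples, and Section 5 discusses practice and limitations. Proofs are in Appendix A.

## 2. Related work

### 2.1 Complete families of checks

Theorem 6 of Modrák et al. (2025) is the density-ratio result described above. Saad et al. (2019) proved an analogue for two discrete distributions. Yao and Domke (2023) learn the test quantity with a classifier, and obtain a proper divergence when the classifier is optimal.

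Lemos et al. (2023) rank distances to a reference point. Their converse requires correct coverage for every function assigning a reference point to each dataset. Bansal, Chen and Scott's conditional localization test (Chen et al., 2025) has a similar hypothesis and searches over such functions with a neural network. In the large-sample limit our quantities also rank distances to reference points. However, the points come from one fixed sequence of distributions, and the ranks are averaged over them. No search over functions of the data is involved.

### 2.2 Checks based on densities

Geweke (2004) compares averages of test quantities under the joint distribution and under the data-averaged posterior. Grosse et al. (2016) and Domke (2021) bound or estimate a symmetrized divergence, using the density or the internal structure of the approximation. Stein discrepancies (Gorham and Mackey, 2017) control weak convergence to suitable fixed targets, using gradients. In a regular model one could also compare the draws with a Laplace approximation. Our question is different: what does SBC itself, which remains exactly valid when regularity fails, already certify?

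### 2.3 Mathematical background

The Gaussian behaviour of randomly reweighted likelihoods is familiar from the weighted likelihood bootstrap (Newton and Raftery, 1994). The quadratic case of our Lemma 1 is a form of Lehmann's (1951) representation of the Cramér–von Mises distance by rank probabilities. Comparing measures through balls is close to the ball divergence of Pan et al. (2018). The main new step is a characterization of the normal distribution (Theorem 2), proved through a convolution equation of the type studied by Choquet and Deny (1960).

## 3. Theoretical results

**Definition 1 (Regular model).** The parameter space $\Theta\subset\mathbb R^d$ is open and the prior has a continuous positive density on it. Write $\ell_i(\theta)=\log p(y_i\mid\theta)$. For almost every $\theta_0$, the following hold when the data are generated at $\theta_0$.

- **(R1)** On a ball around $\theta_0$, $\ell_1$ is twice continuously differentiable, with Hessian bounded by an integrable random variable. The score $\nabla\ell_1(\theta_0)$ has mean zero and nonsingular covariance $\mathcal I(\theta_0)=-E\nabla^2\ell_1(\theta_0)$.
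- **(R2)** For each $r>0$ there is $c>0$ such that, with probability tending to one,
$$\sup_{|\theta-\theta_0|>r}\ \sum_{i\le n}\{\ell_i(\theta)-\ell_i(\theta_0)\}\le-cn.$$

These are textbook conditions for the Bernstein–von Mises theorem. Random covariates can be included in $y_i$. If $\Theta$ is convex and the log-likelihood is concave, (R2) follows from (R1).

**Definition 2 (Algorithm, error, rank deviation).** An *algorithm* maps the data and an independent random seed measurably to a probability measure $\phi$ on $\Theta$. Given the data and the seed, its draws are i.i.d. from $\phi$. Its *error* is

$$\mathrm{err}_n(\phi)=E\sup_{A\ \rm convex}\big|\phi(A)-\pi_{\rm post}(A\mid y)\big|.$$

Its *rank deviation* $\mathrm{dev}_{n,k}(\phi)$ is the total variation distance between the law of $N_k$ and the uniform law on $\{0,\dots,M\}$.

The supremum is taken separately for each dataset, so nothing cancels in $\mathrm{err}_n$. It covers all intervals for all linear combinations of parameters, as well as all boxes and ellipsoids.

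### 3.1 Completeness

**Theorem 1 (Subsample likelihoods are complete).** For each $d$ there is an integer $M_d$, with $M_1=M_2=2$, such that the following hold for every fixed $M\ge M_d$.

1. For each $\varepsilon>0$ there are $K<\infty$ and $\delta>0$, depending only on $(d,M,\varepsilon)$, with this property. Every regular model with $d$ parameters has an $n_0$ such that, for all $n\ge n_0$ and all algorithms,
$$\mathrm{err}_n(\phi)\ge\varepsilon\quad\Longrightarrow\quad\max_{k\le K}\mathrm{dev}_{n,k}(\phi)\ge\delta.$$
2. In every such model, a sequence of algorithms satisfies $\mathrm{err}_n(\phi_n)\to0$ if and only if $\mathrm{dev}_{n,k}(\phi_n)\to0$ for every $k$.

In words, finitely many nearly flat histograms certify a nearly correct posterior on most datasets. The list of histograms and the required flatness depend on neither the model nor the algorithm.

**Corollary (A fixed simulation budget).** Let $0<\alpha<1$ and run

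$$S\ge\frac{(M+1)^2}{2\delta^2}\log\frac{2K(M+1)}{\alpha}$$

simulations. Reject if some rank of some $N_k$, $k\le K$, has a relative frequency differing from $1/(M+1)$ by more than $\delta/(M+1)$. The exact posterior is rejected with probability at most $\alpha$, in every model and for every $n$. In a regular model with $n\ge n_0$, every algorithm with error at least $\varepsilon$ is rejected with probability at least $1-\alpha$.

### 3.2 A characterization of the normal distribution

Let $\hat\theta$ be the maximum likelihood estimate and $J_n=-\nabla^2f_1(\hat\theta,y)$. Standardize by $z=J_n^{1/2}(\theta-\hat\theta)$, taking $z=\theta$ if $\hat\theta$ is undefined or $J_n$ is not positive definite. Write $\phi^z$ for $\phi$ in these coordinates. This standardization is used only in the analysis.

The standardized posterior approaches $\gamma=N(0,I_d)$. The quantity $f_k$ asymptotically orders points by their distance from a centre $c\sim N(0,(k-1)I_d)$ that is independent of the data. An incorrect algorithm may send mass to infinity in these coordinates, so we allow for that.

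**Definition 3 (Limiting rank law).** Let $\mathcal P$ be the set of probability measures on the one-point compactification $\mathbb R^d\cup\{\infty\}$, with the weak topology. For $\nu\in\mathcal P$, let $L_k(\nu)$ be the law of

$$\#\{j\le M:\ |Z_j-c|>|Z-c|\},$$

where $Z_1,\dots,Z_M\sim\nu$, $Z\sim\gamma$ and $c\sim N(0,(k-1)I_d)$ are independent.

**Theorem 2 (Gaussian rigidity).** Let $M\ge M_d$ and let $\nu$ be any random element of $\mathcal P$. If $E\,L_k(\nu)$ is uniform for every $k\ge1$, then $\nu=\gamma$ almost surely.

The hypothesis concerns only averages over $\nu$, while the conclusion holds for almost every realization. The test quantities play three roles in the proof.

1. The mean ranks for $k\ge2$ determine the average radial distribution of $\nu$, up to finitely many oscillating perturbations.
2. The histogram for the joint likelihood excludes those perturbations.
3. Once the average radial distribution is right, the variance of the half-sample rank can only exceed its nominal value. Equality forces $\nu=\gamma$.

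### 3.3 Errors in probabilistic programs

Suppose the sampler is trusted and the model code is in doubt. The program uses a prior density $w$ and a log-likelihood term $\log p(x\mid\theta)+e(x,\theta)$, where $e$ is the coding error. Thus $\phi_n$ has density proportional to

$$w(\theta)\exp\sum_{i\le n}\{\ell_i(\theta)+e(y_i,\theta)\},$$

which we assume is integrable.

**Theorem 3 (Likelihood errors).** Take a regular model with $\Theta$ connected and $p>0$, and let $M\ge M_d$. Let $w$ be a continuous positive probability density, and let $e$ be twice continuously differentiable in $\theta$. Assume, for almost every generating value $\theta_0$, that $\nabla e(y_1,\theta_0)$ is square integrable and that $\nabla^2e(y_1,\cdot)$ is bounded near $\theta_0$ by an integrable random variable.

1. If $e(x,\cdot)$ is constant for almost every $x$, then $\mathrm{dev}_{n,k}(\phi_n)\to0$ for every $k$.
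2. Otherwise there are $K$ and $\delta>0$, depending on the model, the program and $M$, such that $\max_{k\le K}\mathrm{dev}_{n,k}(\phi_n)\ge\delta$ for all large $n$.

Within this class, passing in large samples is equivalent to having coded the likelihood exactly. The faulty program need not be identifiable or consistent, and its likelihood need not be normalized.

### 3.4 Measuring the error with the data-averaged posterior

The constants in Theorem 1 come from compactness. If the likelihood can be maximized, one moment of the data-averaged posterior replaces the first two steps of Section 3.2 and gives an explicit rate.

Let $G_c$ be the distribution function of $|Z-c|^2$ for $Z\sim\gamma$. Let $\mathbb B(c,v)$ be the closed ball with centre $c$ and $\gamma$-probability $v$. With $g\sim\gamma$ and any unit vector $a$, define

$$D(\nu)^2=E\int_0^1\{\nu(\mathbb B(g,v))-v\}^2\,dv,\qquad \psi(x)=E\Big\{G_g\big(|\sqrt x\,a-g|^2\big)-\tfrac12\Big\}^2,$$

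and set $\psi(\infty)=1/4$. The function $\psi$ depends only on $d$. Let $\Delta(\theta)=2\{\sup f_1(\cdot,y)-f_1(\theta,y)\}$ be the deviance. From one simulation with $M=2$, compute

$$T=\tfrac16-\tfrac12\,\mathbb I[N_2=1]+\psi(\Delta(\theta_1))-\psi(\Delta(\tilde\theta)).$$

**Theorem 4 (An estimate of the error).** The function $D$ is continuous on $\mathcal P$ and vanishes only at $\gamma$. The exact posterior has $ET=0$ in every model. In a regular model of any fixed dimension,

$$\sup_{\rm algorithms}\big|ET-E\,D(\phi^z)^2\big|\longrightarrow0.$$

Given $\eta>0$, run $S\ge5\eta^{-2}\log(1/\alpha)$ simulations and reject if the average of $T$ exceeds $\eta/3$. This test has level at most $\alpha$. For all large $n$, it has power at least $1-\alpha$ against every algorithm with $E\,D(\phi^z)^2\ge\eta$.

The first two terms of $T$ form an SBC check, and the last two form a check of the data-averaged posterior. In the limit, the parts of their expectations that are linear in the error cancel, leaving a square.

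## 4. Case studies

All three examples use $\theta\sim N(0,\sigma^2I_2)$ and $y_i\sim N(\theta,I_2)$. The posterior is spherical normal with mean $m=n\sigma^2\bar y/(1+n\sigma^2)$.

### 4.1 Wrong dependence

Let $\phi$ be the posterior conditioned on the two coordinates of $\theta-m$ having the same sign. Both marginals are correct, so both parameters pass SBC exactly. The law of $|\theta-m|$ is also correct. Since $f_1$ is a decreasing function of $|\theta-\bar y|$ and $\sqrt n(\bar y-m)\to0$ in probability, the joint likelihood passes in the limit.

Yet $\phi$ gives probability zero to a quadrant of posterior probability $1/4$. Parameters and joint likelihood are therefore not complete. The half-sample likelihood detects this error: the deviance terms of $T$ have the same limiting mean, so Theorem 4 gives $\lim\Pr(N_2=1)<1/3$ for $M=2$.

### 4.2 An omitted prior

A program that leaves out the prior returns $\phi=N(\bar y,I_2/n)$. The vectors $\tilde\theta-\bar y,\theta_1-\bar y,\dots,\theta_M-\bar y$ are then i.i.d. and independent of the residuals $y_i-\bar y$. Each $f_k$ is a function of $\theta-\bar y$, the residuals and the indicators. Hence all the $f_k$ and both parameters pass exactly, for every $n$ and $M$. This is an instance of classical probability matching (Welch and Peers, 1963).

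For fixed $\sigma$ the error vanishes as $n\to\infty$, in agreement with Theorem 1. For fixed $n$ it tends to one as $\sigma\to0$. The threshold $n_0$ must therefore depend on the model.

### 4.3 A frozen sampler

Let $\phi$ be a point mass at a single exact posterior draw. Its error is one, but with $M=1$ it passes for every test quantity. So the value $M_d=2$ for $d\le2$ is the smallest possible.

## 5. Conclusions

### 5.1 Choosing test quantities

Likelihoods of random subsamples are a cheap addition to the joint likelihood, and they detect much more than ignored observations. In regular models with enough data, they expose every persistent error on convex sets. Section 4.2 shows that the prior needs a separate check.

### 5.2 Limitations

The guarantees assume fixed dimension, large $n$ and conditionally independent draws. Singular models, and models whose number of latent variables grows with $n$, are not covered. Convex sets cannot be replaced by all measurable sets, since a very fine discretization of the posterior has nearly uniform ranks.

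We have not computed $M_d$ for $d\ge3$, or the constants $K$ and $\delta$. We also do not know whether a single finite $K$ works for all tolerances. The budget in Theorem 4 does not involve $d$, but the distance $D$ does, and it may be insensitive to errors in a few coordinates when $d$ is large.

### 5.3 Implications for other checks

Modrák et al. (2025) distinguished SBC from checks of the data-averaged posterior and left a closer comparison open. Theorem 4 gives a precise sense in which the two are complementary. Each averages over datasets, but a suitable sum of them measures the error made on individual datasets.

## Appendix A: Proofs

### A.1 The Gaussian limit

Let $\nu$ be a random element of $\mathcal P$, and let $Z'$ have law $\nu$ given $\nu$. Let $Z,g\sim\gamma$ be independent of each other and of $(\nu,Z')$. For $c=\sqrt{k-1}\,g$, define

$$F_k(v)=\nu(\mathbb B(c,v)),\qquad U_k=F_k\big(G_c(|Z-c|^2)\big),\qquad V_k=G_c(|Z'-c|^2),$$

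with $G_c(\infty)=1$. Here $U_k$ locates a true draw within the approximation, and $V_k$ locates an approximate draw within the truth. Given $(\nu,c,Z)$, the limiting rank is $\mathrm{Binomial}(M,1-U_k)$.

**Lemma 1 (Reversing the ranks).** For every $b\in C^1[0,1]$,

$$Eb(U_k)+Eb(V_k)-2\int_0^1b=E\int_0^1\big\{b(F_k(v))-b(v)-b'(v)(F_k(v)-v)\big\}\,dv.\tag{2}$$

If $EL_k(\nu)$ is uniform, then $Eb(U_k)=\int_0^1b$ for every polynomial $b$ of degree at most $M$. If such a polynomial is also convex on $[0,1]$, then $Eb(V_k)\ge\int_0^1b$. In particular, $EV_k=1/2$.

*Proof.* Condition on $(\nu,c)$. The variable $G_c(|Z-c|^2)$ is uniform, so $b(U_k)$ has conditional mean $\int b(F_k(v))\,dv$. The conditional distribution function of $V_k$ on $[0,1)$ is $F_k$. Integration by parts shows that $b(V_k)$ has conditional mean $\int b-\int b'(v)(F_k(v)-v)\,dv$. Adding the two gives (2).

The $M+1$ binomial probabilities form a basis of the polynomials of degree at most $M$, and each integrates to $1/(M+1)$. This gives the second claim. For convex $b$ the integrand in (2) is nonnegative, which gives the third. Finally, take $b(v)=\pm v$. ∎

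Put $\beta=(d-1)/2$. For $t\ge0$, let $\Gamma_t$ be a gamma variable of shape $t$ and rate one, with $\Gamma_0=0$. Define $A_th(x)=Eh(x+\Gamma_t)$. Then $A_sA_t=A_{s+t}$. Integration by parts gives $A_1(h-h')=h$ whenever $h$ and $h'$ are bounded and continuous.

**Lemma 2 (Mean ranks leave finitely many degrees of freedom).** There are numbers $0=\xi_0<\dots<\xi_q$ and bounded continuous functions $h_0=1,h_1,\dots,h_q$ on $[0,\infty)$, depending only on $d$, with $q=0$ for $d\le2$, such that:

1. $A_\beta h_j(s^2)=\cos(\xi_js)$, and $h_j(s^2)-\cos(\xi_js)\to0$ as $s\to\infty$.
2. If $EV_k=1/2$ for all $k\ge2$, then $Z'$ is finite almost surely, and the law of $|Z'|^2$ has a density with respect to $\chi^2_d$ that lies in the span of $h_0,\dots,h_q$.

*Proof.*

**Step 1: the frequencies and the functions.** Define

$$\kappa(t)=\int_{|t|}^\infty r^{d-1}e^{-r^2}dr,\qquad\text{so that}\qquad\hat\kappa(\xi)=\frac2\xi\int_0^\infty r^{d-1}e^{-r^2}\sin(\xi r)\,dr.$$

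The Fourier transform $\hat\kappa$ is even and entire, and $\hat\kappa(0)>0$. For even $d$, the last integral is a nonzero polynomial times $e^{-\xi^2/4}$. For odd $d$, repeated integration by parts shows that it is asymptotic to $\pm(d-1)!\,\xi^{-d}$ as $\xi\to\infty$. In both cases $\hat\kappa$ has finitely many positive zeros, which we call $\xi_1,\dots,\xi_q$.

There are no such zeros for $d=2$, where $\hat\kappa$ is Gaussian. There are none for $d=1$, because the sine transform of a strictly decreasing positive integrable function is positive.

The function $c_j(x)=\cos(\xi_j\sqrt x)$ is smooth on $[0,\infty)$. Its derivatives of positive order are bounded and tend to zero at infinity. Set

$$h_j=A_{d-\beta}(1-\partial_x)^dc_j.$$

Then $A_\beta h_j=A_d(1-\partial_x)^dc_j=c_j$, and the decay of the derivatives gives $h_j-c_j\to0$. This proves part 1.

**Step 2: a symmetric variable.** Assume the hypothesis of part 2, and put

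$$Y=\frac{|Z'|^2-|Z|^2}{2|Z'-Z|},$$

with $Y=+\infty$ when $Z'=\infty$. For finite $Z'$, the inequality $|Z-c|\le|Z'-c|$ says that the component of $c$ along $Z'-Z$ is at most $Y$. With $\Phi$ the standard normal distribution function, we obtain

$$E\,\Phi\big(Y/\sqrt{k-1}\big)=EV_k=\tfrac12\qquad(k\ge2).$$

Letting $k\to\infty$ gives $\Pr(Z'=\infty)=0$.

The error function is bounded on the sector $|\arg\zeta|\le\pi/4$ and on its negative. Therefore $u\mapsto E\,\mathrm{erf}(Y/\sqrt{2u})$ is bounded and analytic on $\mathrm{Re}\,u>0$. It vanishes at every positive integer. The zeros $u_j$ of a nonzero bounded analytic function on this half-plane satisfy the Blaschke condition $\sum\mathrm{Re}\,u_j/(1+|u_j|^2)<\infty$. The positive integers do not, so the function vanishes identically.

Thus $E\Phi(tY)=1/2$ for all $t>0$. Differentiating gives $E[Ye^{-t^2Y^2/2}]=0$ for all $t>0$. By uniqueness of Laplace transforms, $Y$ and $-Y$ have the same law.

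**Step 3: a convolution equation.** Let $\mu$ be the law of $|Z'|^2$, and let $a$ be an independent uniform unit vector. Define a measure on $\mathbb R$ by

$$H(ds)=E\big[\exp\{(a\cdot Z')^2-|Z'|^2/2\};\ a\cdot Z'\in ds\big].$$

It is nonnegative and even, and it satisfies $\int e^{-s^2/2}H(ds)\le1$. It depends only on $\mu$, and does so linearly.

Given $Z'=z$, integrate over $Z$ in polar coordinates centred at $z$. Write $Z=z-2ra$ with $r>0$, and put $s=a\cdot z$. The Jacobian is proportional to $r^{d-1}$, and

$$Y=s-r,\qquad -\tfrac12|Z|^2=s^2-\tfrac12|z|^2-Y^2-r^2.$$

Hence $Y$ has a density at $t$ proportional to

$$e^{-t^2}\int_{s>t}(s-t)^{d-1}e^{-(s-t)^2}H(ds).$$

Since $H$ is even, the density at $-t$ is the same expression with the integral taken over $s<t$ and with $|s-t|$ in place of $s-t$. Symmetry of $Y$ therefore says that $H*\kappa'=0$ almost everywhere. By the growth bound on $H$ and Fubini's theorem, $H*\kappa$ is finite and locally absolutely continuous, with derivative $H*\kappa'$. Consequently

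$$H*\kappa\ \text{is constant}.\tag{3}$$

**Step 4: solving the equation.** Since $H\ge0$ and $\kappa\ge\kappa(1)>0$ on $[-1,1]$, equation (3) gives $\sup_tH([t,t+1])<\infty$. So $H$ is a tempered distribution. As $\kappa$ decreases rapidly, we may take Fourier transforms in (3), and $\hat\kappa\hat H$ is a multiple of $\delta_0$. Hence $\hat H$ is supported on $\{\pm\xi_0,\dots,\pm\xi_q\}$. It follows that $H$ has a density that is a sum of polynomials multiplied by $e^{\pm i\xi_js}$.

We use the following consequence of Dirichlet's approximation theorem:

$$\text{for a trigonometric polynomial }P\text{ there are }t_l\to\infty\text{ with }P(\cdot+t_l)\to P\text{ uniformly.}\tag{4}$$

Suppose the largest degree of the polynomial factors were $r\ge1$. The density divided by $s^r$ would then differ by $o(1)$ from a nonzero trigonometric polynomial. Since the density is nonnegative, (4) would contradict the bound on $H([t,t+1])$. The factors are therefore constant. As $H$ is even, its density is a linear combination of the functions $\cos(\xi_js)$.

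**Step 5: recovering $\mu$.** The linear map $\mu\mapsto H$ is injective on finite signed measures. Indeed, $e^{-s^2}H(ds)$ is a one-dimensional marginal of the rotation-invariant measure whose squared radius is distributed according to $e^{-x/2}\mu(dx)$. That marginal determines the Fourier transform of the rotation-invariant measure.

If $\mu=h\,\chi^2_d$ with $h$ bounded, then $H$ has density

$$(2\pi)^{-d/2}\int_{\mathbb R^{d-1}}h(s^2+|u|^2)e^{-|u|^2}du=C_d\,A_\beta h(s^2)$$

for a constant $C_d>0$. By part 1, the measure $H$ found in Step 4 arises from some $h$ in the span of the $h_j$. Injectivity proves part 2. ∎

Let $G=G_0$ be the $\chi^2_d$ distribution function. Define the finite-dimensional space

$$\mathcal V=\Big\{h\in\mathrm{span}(h_0,\dots,h_q):\ \int h\,dG=0\Big\}.$$

**Lemma 3 (The joint likelihood removes the remaining freedom).** There is $M_d\ge2$, with $M_1=M_2=2$, such that every nonzero $h\in\mathcal V$ satisfies $\int b(G)\,h\,dG<0$ for some polynomial $b$ of degree at most $M_d$ that is convex on $[0,1]$.

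*Proof.* For $d\le2$ we have $\mathcal V=\{0\}$. Let $d\ge3$, and take a nonzero $h=\sum a_jh_j\in\mathcal V$. Then $P(s)=A_\beta h(s^2)=\sum a_j\cos(\xi_js)$ is not identically zero.

We first show that $P$ takes a negative value. For $u\ge0$,

$$\frac{Ee^{-2u\Gamma_\beta}}{Ee^{-u\Gamma_\beta}}=\Big(\frac{1+u}{1+2u}\Big)^\beta=\exp\Big\{-\beta\int_0^\infty(1-e^{-ux})\frac{e^{-x/2}-e^{-x}}x\,dx\Big\}.$$

This is the Laplace transform of a compound Poisson variable, which has an atom at zero. Also, $\chi^2_d$ is the law of an independent sum $2\Gamma_\beta+\chi^2_1$. It is therefore the law of an independent sum $\Gamma_\beta+\Omega$, where $\Omega$ has support $[0,\infty)$. Hence

$$0=\int h\,dG=EP(\sqrt\Omega),$$

and the nonzero continuous even function $P$ must be negative somewhere.

By (4) and part 1 of Lemma 2, there are $\eta>0$ and $s_l\to\infty$ such that $h\le-\eta$ on $[s_l^2,(s_l+\eta)^2]$. Put $p_l=1-G(s_l^2)$ and $p_l'=1-G((s_l+\eta)^2)$. The chi-squared tail gives $p_l'/p_l\to0$. For the convex function $b_l(v)=(v-1+p_l)_+$ and large $l$,

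$$\int b_l(G)\,h\,dG\le-\tfrac\eta2(p_l-p_l')^2+\|h\|_\infty\,p_lp_l'<0.$$

The Bernstein polynomials of $b_l$ are convex and converge uniformly to it. So some convex polynomial also gives a negative integral.

For a fixed polynomial, the set of $h$ giving a negative integral is open. Finitely many such sets cover the unit sphere of $\mathcal V$. Let $M_d$ be the largest of the corresponding degrees, or 2 if that is larger. ∎

*Proof of Theorem 2.* By Lemma 1, $EV_k=1/2$ for every $k$. By Lemma 2, $|Z'|^2$ has law $(1+h)\chi^2_d$ for some $h\in\mathcal V$. Lemma 1 with $k=1$ gives

$$\int b(G)\,h\,dG=Eb(V_1)-\int_0^1b\ge0$$

for every convex polynomial $b$ of degree at most $M$. Lemma 3 forces $h=0$.

Since $g$ is rotation invariant, the law of $V_2$ depends on $Z'$ only through the law of $|Z'|^2$. It is therefore the same as when $Z'\sim\gamma$, namely uniform. Apply (2) with $k=2$ and $b(v)=v^2$. The left side is zero and the right side is $E\,D(\nu)^2$. Thus $D(\nu)=0$ almost surely.

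It remains to show that $D(\nu)=0$ implies $\nu=\gamma$. For almost every $c$, it gives $\nu(\mathbb B(c,v))=v$ for almost every $v$, and hence for every $v\in(0,1)$ by monotonicity. So $\nu$ has no mass at infinity, and $|z-c|^2$ has the same law under $\nu$ and $\gamma$. In particular,

$$\int e^{-|z-c|^2/2}(\nu-\gamma)(dz)=0\quad\text{for almost every }c.$$

Taking Fourier transforms gives $\nu=\gamma$. ∎

### A.2 From regular models to the limit

Fix $k$ and suppress the argument $y$. In the coordinates of Section 3.2, put

$$Q(z)=-2k\{f_k(\theta)-f_k(\hat\theta)\},\qquad c_n=kJ_n^{-1/2}\nabla f_k(\hat\theta).$$

**Lemma 4 (Local form of a subsample likelihood).** In a regular model the following hold, both given $\tilde\theta=\theta_0$ for almost every $\theta_0$ and unconditionally.

- **(a)** For each $R$, $\sup_{|z|\le R}\big|Q(z)-|z|^2+2c_n\cdot z\big|\to0$ in probability.
- **(b)** The conditional law of $c_n$ given $y$ converges weakly, in probability, to $N(0,(k-1)I_d)$.
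- **(c)** With probability tending to one, $Q(z)\ge\min\{|z|^2/2-2|c_n||z|,\ \sqrt n\}$ throughout the parameter space.
- **(d)** The total variation distance between the standardized posterior and $\gamma$ tends to zero in probability.

*Proof.* It suffices to work at $\theta_0$, since the unconditional statements follow by dominated convergence. By (R1) and the uniform law of large numbers, $-(k/n)\nabla^2f_k(\theta)$ converges uniformly near $\theta_0$ to the continuous function $-E\nabla^2\ell_1(\theta)$. Choose a closed ball around $\theta_0$, contained in $\Theta$, on which this limit is at least $\frac34\mathcal I(\theta_0)$.

The case $k=1$ and (R2) show that, with probability tending to one, $\hat\theta$ exists, is unique and lies inside the ball. They also give $\hat\theta-\theta_0=O_P(n^{-1/2})$ and $J_n/n\to\mathcal I(\theta_0)$. Taylor's theorem now gives (a). It also gives $Q(z)\ge|z|^2/2-2c_n\cdot z$ on the ball, with probability tending to one.

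Since $\nabla f_1(\hat\theta)=0$,

$$c_n=J_n^{-1/2}\sum_i(kB_{ik}-1)\nabla\ell_i(\hat\theta)=J_n^{-1/2}\sum_i(kB_{ik}-1)\nabla\ell_i(\theta_0)+o_P(1).$$

The second equality holds because $n^{-1}\sum_i(kB_{ik}-1)\nabla^2\ell_i$ tends to zero uniformly on the ball. The multipliers $kB_{ik}-1$ are i.i.d. with mean zero and variance $k-1$. The Lindeberg theorem, applied conditionally on the data, gives (b); see van der Vaart and Wellner (1996, Lemma 2.9.5).

Given the indicators, the subsample is an i.i.d. sample, and its size exceeds $n/(2k)$ with probability tending to one. So (R2) applies to it. Also $f_k(\hat\theta)-f_k(\theta_0)=O_P(1)$, by (a) and (b). Hence $Q\ge\sqrt n$ outside the ball with probability tending to one, which proves (c).

Part (d) is the Bernstein–von Mises theorem, and follows from the case $k=1$, where $c_n=0$. The standardized posterior density is proportional to $\pi_{\rm prior}(\theta)e^{-Q(z)/2}$. On the ball, this function is dominated by a multiple of $e^{-|z|^2/4}$ and converges locally uniformly to $\pi_{\rm prior}(\theta_0)e^{-|z|^2/2}$. Its integral outside the ball is $O_P(n^{d/2}e^{-\sqrt n/2})$. ∎

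We use two results of Ranga Rao (1962). Weak convergence of probability measures on $\mathbb R^d$ is uniform over every uniformly bounded equicontinuous family of functions. If the limit has a density, it is also uniform over convex sets.

**Lemma 5 (Ranks in large samples).** For fixed $M$ and $k$, the map $L_k$ is continuous on $\mathcal P$. In a regular model,

$$\sup_{\rm algorithms}\big\|\mathrm{Law}(N_k)-E\,L_k(\phi^z)\big\|_{\rm TV}\to0.$$

*Proof.* Let $L(\nu,c)$ be the rank law of Definition 3 with the centre fixed at $c$. Suppose $(\nu_l,c_l)\to(\nu,c)$. Then the law of $|z-c_l|$ under $\nu_l$ converges weakly on $[0,\infty]$ to the law of $|z-c|$ under $\nu$. Almost surely, $|Z-c|$ is not an atom of this limit. Bounded convergence shows that $L$ is jointly continuous, and hence that $L_k$ is continuous.

For the second claim it suffices to consider an arbitrary sequence of algorithms. Let $Z_1,\dots,Z_M$ be the standardized draws. Given the data, the seed, the indicators and these draws, $\tilde\theta$ has the posterior law. By Lemma 4(d), we can couple its standardized value to a variable $Z\sim\gamma$, independent of all these quantities, so that the two agree with probability tending to one.

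We claim that, with probability tending to one, $Q(Z_j)-Q(Z)$ is nonzero and has the sign of $|Z_j-c_n|^2-|Z-c_n|^2$. Choose $R$ so that $|Z|\le R/10$ and $|c_n|\le R/10$ with probability as close to one as desired, for large $n$. There are two cases on this event.

- If $|Z_j|>R$, then $Z_j$ is farther from $c_n$ than $Z$ is. Lemma 4 gives $Q(Z_j)\ge\min\{0.3R^2,\sqrt n\}$ and $Q(Z)\le0.03R^2+o_P(1)$. So the signs agree.
- If $|Z_j|\le R$, the two differences agree up to $o_P(1)$, by Lemma 4(a). The functions $G_c$, $|c|\le R$, are uniformly equicontinuous, and $Z$ is independent of $(Z_j,c_n)$. So the probability that the difference of squared distances lies in $[-\eta,\eta]$ tends to zero with $\eta$, uniformly in $n$.

This proves the claim. The law of $N_k$ therefore differs by $o(1)$ from $E\,L(\phi^z,c_n)$.

Since $\mathcal P$ is compact, the functions $c\mapsto L(\nu,c)$, $\nu\in\mathcal P$, are equicontinuous and uniformly bounded. Given $y$, the centre $c_n$ is independent of $\phi$. By Lemma 4(b), $E\,L(\phi^z,c_n)-E\,L_k(\phi^z)\to0$. ∎

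### A.3 Completeness and its consequences

*Proof of Theorem 1.* Let $\rho$ metrize $\mathcal P$. By Ranga Rao's theorem there is $\eta=\eta(d,\varepsilon)>0$ such that any probability measure $\nu$ on $\mathbb R^d$ with $\rho(\nu,\gamma)<\eta$ is within $\varepsilon/3$ of $\gamma$ on all convex sets. Let $\mathcal Q$ be the set of laws of random elements $\nu$ of $\mathcal P$ satisfying

$$\Pr\{\rho(\nu,\gamma)\ge\eta\}\ge\varepsilon/3.$$

By the portmanteau theorem, $\mathcal Q$ is a closed subset of the compact space of laws on $\mathcal P$.

For each $k$, the distance from $EL_k(\nu)$ to the uniform law is a continuous function on $\mathcal Q$. By Theorem 2, these functions have no common zero. Compactness gives $K$ and $\delta>0$ such that the maximum of the first $K$ of them is at least $2\delta$ throughout $\mathcal Q$. These constants depend only on $(d,M,\varepsilon)$.

Now fix a regular model. Choose $n_0$ so that, for $n\ge n_0$, the expected distance in Lemma 4(d) is below $\varepsilon/3$ and the suprema in Lemma 5 are below $\delta$ for all $k\le K$. Affine maps preserve convexity, so $\mathrm{err}_n(\phi)\ge\varepsilon$ implies

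$$E\sup_{A\ \rm convex}|\phi^z(A)-\gamma(A)|\ge2\varepsilon/3.$$

The law of $\phi^z$ then belongs to $\mathcal Q$, and part 1 follows.

Part 1 gives one direction of part 2. Conversely, if $\mathrm{err}_n(\phi_n)\to0$, then $\phi_n^z\to\gamma$ in probability by Lemma 4(d). Since $L_k$ is continuous and $L_k(\gamma)$ is uniform, Lemma 5 gives $\mathrm{dev}_{n,k}(\phi_n)\to0$. ∎

*Proof of the corollary.* A rank deviation of at least $\delta$ forces some rank probability to differ from $1/(M+1)$ by at least $2\delta/(M+1)$. Apply Hoeffding's inequality to each of the $K(M+1)$ frequencies and take a union bound. ∎

*Proof of Theorem 3.* In case 1, $\phi_n$ is the posterior for the prior $w$. Lemma 4(d) applies to both priors, so the error tends to zero and Theorem 1 applies.

For case 2, by Theorem 1 it suffices to show that $\liminf\mathrm{err}_n(\phi_n)=0$ forces $e(x,\cdot)$ to be constant for almost every $x$. Pass to a subsequence along which the error tends to zero. Along a further subsequence, for almost every generating value $\theta_0$,

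$$\sup_{A\ \rm convex}|\phi_n^z(A)-\gamma(A)|\to0\quad\text{in probability.}\tag{5}$$

Fix such a $\theta_0$ at which the assumptions hold. Put

$$s_n=J_n^{-1/2}\sum_i\nabla e(y_i,\hat\theta),\qquad C=\mathcal I(\theta_0)^{-1/2}\,E\nabla^2e(y_1,\theta_0)\,\mathcal I(\theta_0)^{-1/2}.$$

By Taylor's theorem, the density of $\phi_n^z$ on the unit ball is proportional to $\exp\{s_n\cdot z+o_P(1)\}\,\omega(z)$, uniformly in $z$. Here $\omega(z)=\exp\{-z^\top(I_d-C)z/2\}$ is even, and is bounded above and away from zero on the ball.

Split the ball into two halves by a hyperplane through the origin orthogonal to $s_n$. Use $e^t\ge1+t$ on the half where $s_n\cdot z\ge0$, and $e^t\le1$ on the other. The ratio of their $\phi_n^z$-probabilities is then at least $(1+o_P(1))(1+c|s_n|)$ for a constant $c>0$. By (5) this ratio tends to one, so $s_n\to0$ in probability.

The limiting density on the ball is therefore proportional to $\omega$, and (5) gives $C=0$. Expanding $s_n$ around $\theta_0$ now yields

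$$n^{-1/2}\sum_i\nabla e(y_i,\theta_0)\to0\quad\text{in probability.}$$

The law of large numbers shows that the summands have mean zero. The central limit theorem then shows that they have variance zero. Since $p>0$, we get $\nabla e(x,\theta_0)=0$ for almost every $x$.

This holds for almost every $\theta_0$. Fubini's theorem, continuity of $\nabla e$ and connectedness of $\Theta$ show that $e(x,\cdot)$ is constant for almost every $x$. ∎

*Proof of Theorem 4.* Apply (2) to a fixed $\nu$, with $k=2$, $M=2$ and $b(v)=(v-\frac12)^2$. The right side is $D(\nu)^2$. On the left,

$$Eb(U_2)=\tfrac14-\tfrac12L_2(\nu)\{1\},\qquad Eb(V_2)=\int\psi(|z|^2)\,d\nu,\qquad\int_0^1b=\tfrac1{12}=\int\psi(|z|^2)\,d\gamma.$$

Therefore

$$D(\nu)^2=\tfrac16-\tfrac12L_2(\nu)\{1\}+\int\psi(|z|^2)\,d(\nu-\gamma).\tag{6}$$

Since $\psi$ is continuous on $[0,\infty]$, equation (6) shows that $D$ is continuous. The proof of Theorem 2 showed that it vanishes only at $\gamma$. For the exact posterior, $\tilde\theta,\theta_1,\theta_2$ are exchangeable given the data and the indicators, so $ET=0$.

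For $k=1$ we have $\Delta(\theta)=Q(z)$ and $c_n=0$. Lemma 4(a) and (c) give

$$\sup_\theta\big|\psi(\Delta(\theta))-\psi(|z|^2)\big|\to0\quad\text{in probability.}$$

Together with Lemma 4(d), Lemma 5 and (6), this shows that $ET-E\,D(\phi^z)^2\to0$ uniformly over algorithms.

Finally, $T$ takes values in $[-7/12,5/12]$, an interval of length one. For large $n$, every algorithm with $E\,D(\phi^z)^2\ge\eta$ has $ET\ge2\eta/3$. Hoeffding's inequality bounds both error probabilities by $\exp(-2S\eta^2/9)\le\alpha$. ∎
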